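# Declustered Local Reconstruction Codes: How Much of the MDS-PIR Capacity Survives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Lin, Rosnes, and Graell i Amat showed that a class of distance-optimal local reconstruction codes achieves the maximum distance separable private information retrieval (MDS-PIR) capacity for noncolluding nodes. We show that this fails by a polynomial factor if the assignment of the $n$ nodes to local groups varies from file to file. For fixed locality $r$, fixed minimum distance, evenly spread assignments, and a sufficiently large polynomial number of files, the capacity is $\Theta(n^{-r/(r+1)})$, whereas the MDS-PIR capacity stays bounded away from zero. For one local parity per group and many files, we also bound the capacity in terms of the square root of the rebuild load. Without global parities, this bound is tight within a factor $2\sqrt2$ for an infinite family of parameters. The upper bounds cover nonlinear protocols.

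## I. Introduction

A private information retrieval (PIR) protocol lets a user download one of $f$ stored files while hiding its index from each storage node. The problem goes back to Chor *et al.* [1]. For large files, the relevant figure is the PIR rate, the file size divided by the total download. Its supremum over all protocols is the PIR capacity.

For noncolluding nodes, Sun and Jafar [2] found the capacity of replicated storage, and Banawan and Ulukus [3] found that of an $[n,k]$ maximum distance separable (MDS) code. The latter, called the MDS-PIR capacity, tends to $(n-k)/n$ as $f$ grows. The protocol in [4] attains this limit.

Many distributed storage systems use local reconstruction codes (LRCs) [5]–[7], in which a lost symbol is repaired inside a small local group. Kumar, Lin, Rosnes, and Graell i Amat [8], [9] showed that a class of distance-optimal LRCs, which contains the Pyramid codes, achieves the MDS-PIR capacity. A matching converse appears in [10], and colluding servers are treated in [11]. In all of these works, every file has the same local groups. Rebuilding a node locally then requires its $r$ helpers to read everything they store. The classical remedy is *declustering* [12], [13], in which different data use different groups so that the work is shared by many nodes.

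PIR with file-dependent placement was studied by Raviv, Tamo, and Yaakobi [14], Jia and Jafar [15], and Sadeh, Gu, and Tamo [16]. There, each file is replicated or MDS-coded on its own subset of the nodes. Those results do not cover files that occupy all nodes and differ in their local groups. We know of no earlier capacity results for this case.

In this paper, we determine how much of the result in [8] survives declustering. Consider codes with $L$ local groups, minimum distance $d$, and fixed locality $r$ and local distance $\delta$. With evenly spread groups and enough files, the best capacity over all code coefficients is
$$\Theta\!\left(\frac{d+L^{1/(r+1)}}{n}\right),\qquad\text{whereas}\qquad \frac{n-k}{n}=\Theta\!\left(\frac{d+L}{n}\right).$$
For fixed $d$, the first expression is the order of the capacity for every choice of coefficients. For $\delta=2$ and many files, we give two further bounds. One nearly determines the best capacity of evenly declustered codes with two local groups. The other applies to arbitrary placements and relates the PIR capacity to the rebuild load.

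## II. Definitions and Preliminaries

We write $\mathbb N_n=\{1,\dots,n\}$, and $\mathcal P^{\mathsf c}$ for the complement of $\mathcal P$ in $\mathbb N_n$. The restriction of a code $\mathcal C$ or a matrix $\boldsymbol H$ to the coordinates in $\mathcal S$ is $\mathcal C|_{\mathcal S}$ or $\boldsymbol H|_{\mathcal S}$. Braces around singletons are often omitted. Entropies are in $q$-ary units.

The files $\boldsymbol X^{(1)},\dots,\boldsymbol X^{(f)}$ are independent uniform $\beta\times k$ matrices over $\mathrm{GF}(q)$. Each row, or *stripe*, of file $m$ is encoded by an $[n,k]$ code $\mathcal C_m$. Node $j$ stores the resulting column $\boldsymbol c^{(m)}_j\in\mathrm{GF}(q)^\beta$, called a *chunk*.

To retrieve file $\theta$, the user sends queries $Q=(Q_1,\dots,Q_n)$ that are independent of the files. Node $j$ returns a function $A_j$ of $Q_j$ and its chunks, whose length is determined by $Q_j$. The distribution of each $Q_j$ must not depend on $\theta$, and the queries and answers must determine $\boldsymbol X^{(\theta)}$. The rate is $\beta k$ divided by the expected number of downloaded symbols.

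### A. Local Reconstruction Codes

Fix $r\ge1$, $\delta\ge2$, $L\ge2$, and $a\ge0$, and put
$$n_{\mathsf c}=r+\delta-1,\qquad k=Lr,\qquad n=Ln_{\mathsf c}+a,\qquad d=a+\delta .$$
We use the class of codes considered in [8].

**Definition 1.** Let a code encode $\boldsymbol x_1,\dots,\boldsymbol x_L\in\mathrm{GF}(q)^r$ into $L$ *local groups* $(\boldsymbol x_l,-\boldsymbol P_l\boldsymbol x_l)$ of length $n_{\mathsf c}$ and a vector $-\sum_l\boldsymbol M_l\boldsymbol x_l$ of $a$ *global parities*. The code is *admissible* if all square submatrices of the $(d-1)\times k$ matrix
$$\begin{pmatrix}\boldsymbol P_1&\cdots&\boldsymbol P_L\\ \boldsymbol M_1&\cdots&\boldsymbol M_L\end{pmatrix}\tag{1}$$
are invertible.

An admissible code has minimum distance $d$ and no identically zero coordinate. Its restriction to the local groups is a direct sum of $[n_{\mathsf c},r]$ MDS codes. Its restriction to the systematic and global coordinates is a $[k+a,k]$ MDS code.

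### B. Placements

**Definition 2.** A *placement* is a sequence $\Pi=(\mathcal C_1,\dots,\mathcal C_f)$ of coordinate-permuted admissible codes with the same parameters. The coefficients may depend on the file. The *layout* of file $m$ is the partition of the nodes into its global set $\mathcal G_m$ and its local groups. The capacity $\mathsf C(\Pi)$ is the supremum of the rate over all $\beta$ and all protocols.

The following known result is our benchmark. It is not used in our proofs.

**Theorem 1** ([8, Thm. 2], [10, Thm. 4]). If $\mathcal C_1=\dots=\mathcal C_f$, then $\mathsf C(\Pi)=\frac{1-k/n}{1-(k/n)^f}$.

We measure declustering in two ways. For disjoint node sets $\mathcal G,\mathcal S$ of sizes $a,n_{\mathsf c}$, let $\mathcal B_{\mathcal G,\mathcal S}$ be the set of files that have global set $\mathcal G$ and have $\mathcal S$ as a local group. The *imbalance* $\kappa\ge1$ is the maximum of $|\mathcal B_{\mathcal G,\mathcal S}|$ divided by its average over all such pairs. Using all layouts equally often gives $\kappa=1$.

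Independent uniformly random layouts give $\kappa\to1$ in probability as $n\to\infty$, provided that $r,d$ are fixed and $f\ge n^{r+d}$. Indeed, there are at most $n^{r+d-1}$ pairs and each count is binomial with mean at least $n$, so the Chernoff and union bounds apply.

The *rebuild load* $\lambda$ is the maximum, over pairs of distinct nodes, of the fraction of files in which the two nodes share a local group. Local repair of a failed node reads at most a fraction $\lambda$ of any other node. In Theorem 1, $\lambda=1$.

## III. Declustering Separates Local Reconstruction Codes from the MDS-PIR Capacity

We first give three constructions. Each protocol consists of rounds that use independent randomness and are sent simultaneously.

**a) Summing local checks over a set of nodes.** Let $\mathcal O_{m,l}$ consist of the $r$ systematic nodes and the first local parity node of group $l$ of file $m$. These nodes satisfy a check
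$$\sum_{j\in\mathcal O_{m,l}}\sigma_{m,j}\boldsymbol c_j^{(m)}=\boldsymbol 0$$
with all $\sigma_{m,j}\neq0$. A round is specified by a public node set $\mathcal V$. The user draws independent uniform row vectors $\boldsymbol u_{m,l}\in\mathrm{GF}(q)^\beta$ and asks each $j\in\mathcal V$ for
$$\sum_{(m,l):\ j\in\mathcal O_{m,l}\subseteq\mathcal V}\sigma_{m,j}\,\boldsymbol u_{m,l}\,\boldsymbol c^{(m)}_j .$$
As in [14], these answers sum to zero.

If some $\mathcal O_{\theta,l}$ lies in $\mathcal V$, the user picks one of its systematic nodes $j$ and adds a unit vector to the copy of $\boldsymbol u_{\theta,l}$ sent to $j$. The sum of the answers then reveals a chosen symbol of $\boldsymbol c_j^{(\theta)}$. Every node sees independent uniform vectors, so the round is private. It costs $|\mathcal V|$ symbols.

For rational $p\in(0,1]$, take a list of sets $\mathcal V$ whose empirical distribution includes each node independently with probability $p$. Repeat each entry $r\cdot L!$ times. Share its repetitions equally among the systematic nodes of the sets $\mathcal O_{\theta,l}$ that it contains, if there are any.

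The $L$ events $\mathcal O_{\theta,l}\subseteq\mathcal V$ are independent and have probability $p^{r+1}$. Hence all systematic nodes of file $\theta$ are served the same number of times, and this number does not depend on $\theta$. Taking it as $\beta$ gives the rate
$$\frac{1-(1-p^{r+1})^L}{pn}.\tag{2}$$

**b) A common MDS supercode.** Suppose that $k\ge\delta-1$ and that the layouts are prescribed. We choose the coefficients by splitting the checks of a single $(d-1)\times n$ matrix $\boldsymbol H$, in the spirit of parity splitting [7] and of the common dual structure in [15].

For a layout with global set $\mathcal G$, divide group $l$ into $r$ systematic nodes $\mathcal I_l$ and $\delta-1$ parity nodes $\mathcal R_l$. Put
$$\begin{pmatrix}\boldsymbol P_l\\ \boldsymbol M_l\end{pmatrix}=\bigl(\boldsymbol H|_{\mathcal R_l}\ \ \boldsymbol H|_{\mathcal G}\bigr)^{-1}\boldsymbol H|_{\mathcal I_l}.$$
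Every minor of (1) is a nonzero rational function of the entries of $\boldsymbol H$. To see this, specialize all $L$ inverted matrices to the identity, which leaves distinct indeterminates in (1). The number and degrees of these functions, over all layouts, are bounded in terms of $n$. For large $q$, some $\boldsymbol H$ therefore makes all the codes admissible and has every $d-1$ columns independent. Each codeword $\boldsymbol c$ of each code satisfies
$$\boldsymbol H\boldsymbol c=\sum_l\bigl(\boldsymbol H|_{\mathcal I_l}-\boldsymbol H|_{\mathcal R_l}\boldsymbol P_l-\boldsymbol H|_{\mathcal G}\boldsymbol M_l\bigr)\boldsymbol x_l=\boldsymbol 0 .$$

We now query as in [4]. In each round, all nodes receive the same uniform vector of length $\beta f$, with a unit vector added at $d-1$ nodes. Each node returns the inner product with its content. Applying $\boldsymbol H$ to the answers determines the $d-1$ selected symbols.

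Take $\beta=d-1$, and list the $k+a$ systematic and global nodes of file $\theta$ cyclically until the list has length $k(d-1)$. Cutting the list into runs of length $k$ assigns an information set to each stripe. Cutting it into runs of length $d-1\le k+a$ assigns distinct nodes to each of $k$ rounds. The rate is $(d-1)/n$.

**c) Layouts with small rebuild load.** Let $\delta=2$, and let $s\ge r+1$ be a prime power such that $s^2$ divides $L$ and $f$. We use the classical geometry of Baer subplanes. Fix the global set and divide the other nodes into clusters, each labeled by $\{0,\dots,r\}\times\mathrm{GF}(s^2)$. Choose distinct $\alpha_0,\dots,\alpha_r\in\mathrm{GF}(s)$ and $\xi\in\mathrm{GF}(s^2)\setminus\mathrm{GF}(s)$. In each cluster, define the lines
$$\ell(u,v)=\{(i,u+\alpha_iv):0\le i\le r\},\qquad u,v\in\mathrm{GF}(s^2).$$

For $z\in\mathrm{GF}(s^2)$, the lines with $u-\xi v=z$ partition the cluster, because $\xi+\alpha_i\ne0$. They are the local groups of layout $z$. Use the $s^2$ layouts equally often, with any admissible coefficients. Two nodes lie on at most one line, so $\lambda=1/s^2$.

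For a coset of $\mathrm{GF}(s)^2$ in $\mathrm{GF}(s^2)^2$, let $\mathcal V$ be the union of the lines that it indexes in one cluster. Then $|\mathcal V|=(r+1)s$. The map $(u,v)\mapsto u-\xi v$ is a bijection from the coset to $\mathrm{GF}(s^2)$. Thus each coset supplies exactly one group of every layout, and each group is supplied by exactly one coset. With $\beta=1$, running $r$ rounds of Construction a) for every cluster and coset retrieves the file at rate $1/((r+1)s)$.

The next three theorems limit how much these constructions can be improved. Put
$$b=\binom{r+\delta-2}{r},\qquad \gamma=(r+1)\bigl((\delta-1)b^2\bigr)^{1/(r+1)} .$$
For $\delta=2$, we have $\gamma=r+1$.

**Theorem 2.** Every placement with imbalance $\kappa$ satisfies
$$\Bigl(1-\frac1e\Bigr)\frac{L^{1/(r+1)}}{n}\ \le\ \mathsf C(\Pi)\ \le\ \kappa\,\frac{d-2+\gamma L^{1/(r+1)}}{n}+\frac{n^{r+d-2}}{f}.$$
If $k\ge\delta-1$ and $q$ is sufficiently large in terms of $n$, then any prescribed layouts admit a placement with $\mathsf C(\Pi)\ge(d-1)/n$.

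**Theorem 3.** For $\delta=2$, every placement with imbalance $\kappa$ satisfies
$$\mathsf C(\Pi)\le\frac{\kappa}{n}\left(d-1+\frac{(L-1)^2}{k+L-1}\right)+\frac{n^{r+d-2}}{f}.$$

**Theorem 4.** For $\delta=2$, every placement with rebuild load $\lambda$ satisfies
$$\mathsf C(\Pi)\le2\sqrt{\frac{\lambda}{r(r+1)}}+\eta+\frac{n^r}{f},$$
where $\eta=0$ if $a=0$, and $\eta=\bigl(1+\sqrt{2a+4\ln L}\bigr)/\sqrt L$ otherwise. If $s\ge r+1$ is a prime power and $s^2$ divides $L$ and $f$, then some placement has $\lambda=1/s^2$ and $\mathsf C(\Pi)\ge\sqrt\lambda/(r+1)$.

*Proof of Theorems 2–4.* The lower bounds follow from Constructions a)–c), with $p\to L^{-1/(r+1)}$ in (2). The upper bounds are proved in Section IV. ∎

The square-root terms in the two bounds of Theorem 4 differ by a factor of at most $2\sqrt2$. The term $\eta$ tends to zero when $L\to\infty$ and $a=o(L)$. Theorem 2 has the following immediate consequence.

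**Corollary 1.** Fix $r$ and $\delta$, let $L\to\infty$, and consider layouts with $\kappa\to1$ and $f\ge n^{r+d}$.

1. If $d=O(L^{1/(r+1)})$, then every placement with these layouts has capacity $\Theta(n^{-r/(r+1)})$, while $(n-k)/n\to(\delta-1)/n_{\mathsf c}$.
2. For arbitrary $d$, the supremum of the capacity over fields and coefficients is $\Theta\bigl((d+L^{1/(r+1)})/n\bigr)$.
3. If $d/L^{1/(r+1)}\to\infty$, then this supremum is $(1+o(1))(d-1)/n$.

The loss is already visible for short codes.

**Example 1.** Let $\delta=L=2$, $\kappa=1$, and $f\to\infty$.

The $[16,12]$ LRC of [6] has $r=6$ and $d=4$. If all files use one admissible code with these parameters, the capacity tends to $1/4$. After declustering, Theorem 3 gives the upper bound $5/26\approx0.1923$ for all coefficients. Construction b) achieves $3/16=0.1875$ over a large field.

If instead $a=0$ and $r$ is arbitrary, then $n=k+2$, and Theorem 3 gives $1/(k+1)$. Let $\mathcal V$ in Construction a) run through all sets of $n-1$ nodes. Each contains exactly one group of the requested file, and the two groups occur equally often, so the rate is $1/(n-1)$. The limiting capacity is therefore exactly $1/(k+1)$, compared with $2/(k+2)$ in Theorem 1.

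## IV. Proof of the Upper Bounds in Theorems 2–4

The idea is to pay in full for the answers of a small random set of nodes. On the remaining nodes, some local groups have lost all their checks, so their chunks act as noise that the user cannot cancel. Privacy then limits what an answer can reveal about the requested file in the presence of this noise.

As in [2], [3], privacy enters through the entropies of single answers. The use of an ordering of the nodes is related to [16]. The random sampling is in the spirit of the bound of Katz and Trevisan [17] for locally decodable codes.

### A. An Inequality for Arbitrary Protocols

Fix a protocol. For a node $j$ and sets of files $\mathcal A,\mathcal B$, define
$$\varphi_j(\mathcal A)=H\bigl(A_j\mid Q_j,(\boldsymbol c_j^{(m)})_{m\notin\mathcal A}\bigr),\qquad \varphi_j(\mathcal A\mid\mathcal B)=\varphi_j(\mathcal A\cup\mathcal B)-\varphi_j(\mathcal B).$$
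By privacy, $\varphi_j$ does not depend on the requested file. Put
$$h_j=\varphi_j(\mathbb N_f),\qquad h(\mathcal P)=\sum_{j\in\mathcal P}h_j,\qquad D=h(\mathbb N_n).$$
Then $\beta k\le D$, and the rate is at most $\beta k/D$.

The chunks at a node are independent and uniform. Hence, for $m\notin\mathcal A$,
$$\varphi_j(m\mid\mathcal A)=\beta-H\bigl(\boldsymbol c_j^{(m)}\mid A_j,Q_j,(\boldsymbol c_j^{(m')})_{m'\notin\mathcal A\cup m}\bigr).$$
This is nonnegative and nonincreasing in $\mathcal A$. So $\varphi_j$ is monotone and submodular, with $\varphi_j(\emptyset)=0$. For any such function, $\varphi(\mathcal A\mid\mathcal B)$ is nondecreasing in $\mathcal A$ and nonincreasing in $\mathcal B$, and telescoping gives
$$\sum_{m\in\mathcal A}\varphi(m\mid\mathcal A\setminus m)\le\varphi(\mathcal A).\tag{3}$$

The *parts* of file $m$ are its local groups and the singletons $\{j\}$ with $j\in\mathcal G_m$. A node set $\mathcal P$ *decouples* file $m$ if $\mathcal C_m|_{\mathcal P^{\mathsf c}}$ is the direct sum of the codes $\mathcal C_m|_{\mathcal S\setminus\mathcal P}$ over all parts $\mathcal S$. This holds when $\mathcal G_m\subseteq\mathcal P$, and it remains true when $\mathcal P$ is enlarged.

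Given a set $\mathcal D$ of files, let $\mathcal B_{\mathcal S}$ consist of the files in $\mathcal D$ that have $\mathcal S$ as a part. For $\theta\in\mathcal D$, let $\mathcal S(j)$ be the part of $\theta$ containing $j$, and put
$$\varepsilon_\theta=\sum_{j=1}^n\varphi_j\bigl(\theta\mid\mathcal B_{\mathcal S(j)}\setminus\theta\bigr).$$
A node lies in at most $\binom{n-1}{n_{\mathsf c}-1}+1\le n^{n_{\mathsf c}-1}$ possible parts. Applying (3) to each gives
$$\sum_{\theta\in\mathcal D}\varepsilon_\theta\le n^{n_{\mathsf c}-1}D.\tag{4}$$

**Lemma 1.** Let $\mathcal P$ decouple every file in $\mathcal D$, and let $\theta\in\mathcal D$. For $j\notin\mathcal P$, let $\mathcal F_j$ be the set of files in $\mathcal D$ having a local group that contains $j$ and at least $\delta-1$ nodes of $\mathcal P$. Form $\mathcal J\subseteq\mathcal P^{\mathsf c}$ by taking $\max\{0,\delta-1-|\mathcal S\cap\mathcal P|\}$ nodes from each local group $\mathcal S$ of $\theta$. Then
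$$\beta k\le h(\mathcal P)+\sum_{j\in\mathcal J}\varphi_j\bigl(\mathcal B_{\mathcal S(j)}\mid\mathcal F_j\bigr)+\varepsilon_\theta .$$

*Proof.* For $m\in\mathcal D$ and a part $\mathcal S$ of $m$, call the chunks of $m$ on $\mathcal S\setminus\mathcal P$ a *piece*. Distinct pieces are mutually independent. Any set of at most $r$ chunks in a piece is jointly uniform.

Call a piece of a file $m\in\mathcal D\setminus\theta$ *hidden* if its part is also a part of $\theta$, or is a local group with at least $\delta-1$ nodes in $\mathcal P$. Let $Z$ consist of all chunks on $\mathcal P^{\mathsf c}$ that belong neither to $\theta$ nor to a hidden piece. Then $Z$, the hidden pieces, and $X=\boldsymbol X^{(\theta)}$ are mutually independent. At a node $j\notin\mathcal P$, the files whose chunks are not in $Z$ form the set
$$\mathcal U_j=\mathcal B_{\mathcal S(j)}\cup\mathcal F_j .$$
When $\theta$ is requested,
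$$\begin{aligned}\beta k=I(X;A_{\mathbb N_n}\mid Q)&\le h(\mathcal P)+I(X;A_{\mathcal P^{\mathsf c}}\mid Z,Q)\\&\le h(\mathcal P)+\sum_{j\notin\mathcal P}\varphi_j(\mathcal U_j)-H(A_{\mathcal P^{\mathsf c}}\mid X,Z,Q).\end{aligned}\tag{5}$$

Order $\mathcal P^{\mathsf c}$ so that the nodes of $\mathcal J$ come last. Put $\mathcal N_j=\mathcal F_j$ for $j\in\mathcal J$, and $\mathcal N_j=\mathcal U_j\setminus\theta$ otherwise. In both cases $\theta\notin\mathcal N_j$.

For $m\in\mathcal N_j$, node $j$ is among the first $r$ nodes of the hidden piece containing $\boldsymbol c^{(m)}_j$. Indeed, if $m\in\mathcal F_j$, the whole piece has at most $r$ nodes. Otherwise, $j\notin\mathcal J$ and the piece lies on $\mathcal S(j)$, which has at most $r$ nodes outside $\mathcal P\cup\mathcal J$.

Consequently, the chunks $\boldsymbol c_j^{(m)}$ with $m\in\mathcal N_j$ remain jointly uniform given $X$, $Z$, $Q$, the contents of all earlier nodes, and the other chunks at $j$. Under this conditioning, the entropy of $A_j$ is $\varphi_j(\mathcal N_j)$ and all earlier answers are determined. The chain rule gives
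$$H(A_{\mathcal P^{\mathsf c}}\mid X,Z,Q)\ge\sum_{j\notin\mathcal P}\varphi_j(\mathcal N_j).$$
Substitute this into (5). For $j\in\mathcal J$, the difference $\varphi_j(\mathcal U_j)-\varphi_j(\mathcal N_j)$ equals $\varphi_j(\mathcal B_{\mathcal S(j)}\mid\mathcal F_j)$. For the other nodes, it is at most $\varphi_j(\theta\mid\mathcal B_{\mathcal S(j)}\setminus\theta)$. ∎

### B. Proof of Theorems 2 and 3

Put $N=n-a$ and $\bar h=D/n$. Define the real number $x$ by
$$\frac{\beta k}{D}=\kappa\,\frac{d-2+x}{n}+\frac{n^{r+d-2}}{f}.\tag{6}$$
It suffices to bound $x$.

Let $\mathcal F_{\mathcal G,j,\mathcal T}$ be the union of the sets $\mathcal B_{\mathcal G,\mathcal S'}$ with $j\in\mathcal S'$ and $|\mathcal S'\cap\mathcal T|\ge\delta-1$. For $0\le t\le N-n_{\mathsf c}$, define
$$\omega_t=\mathbb E\,\varphi_j\bigl(\mathcal B_{\mathcal G,\mathcal S}\mid\mathcal F_{\mathcal G,j,\mathcal T}\bigr).$$
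Here $\mathcal G,\mathcal S,\mathcal T$ are uniformly random disjoint sets of sizes $a,n_{\mathsf c},t$, and $j$ is uniform in $\mathcal S$. Let $\pi_t$ be the probability that a random $(t+\delta-2)$-subset of an $N$-set meets a fixed $n_{\mathsf c}$-subset in at most $\delta-2$ elements.

**Lemma 2.** For $0\le t\le N-n_{\mathsf c}$, we have $(x-t)\bar h\le(\delta-1)L\pi_t\omega_t$.

*Proof.* Choose $\theta$ uniformly, and let $\mathcal D$ be the set of files with global set $\mathcal G=\mathcal G_\theta$. Choose a uniform $(t+\delta-2)$-subset $\mathcal T'$ of $\mathcal G^{\mathsf c}$. Apply Lemma 1 with $\mathcal P=\mathcal G\cup\mathcal T'$ and a uniformly chosen valid $\mathcal J$. We average its three terms.

The number of files with global set $\mathcal G$ is $\sum_{\mathcal S}|\mathcal B_{\mathcal G,\mathcal S}|/L$. So each $\mathcal G$ has probability at most $\kappa/\binom na$, and
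$$\mathbb E\,h(\mathcal P)\le\kappa(d-2+t)\bar h .$$

A group $\mathcal S$ of $\theta$ meets $\mathcal J$ with probability $\pi_t$, and then in at most $\delta-1$ nodes. In that event $|\mathcal T'\setminus\mathcal S|\ge t$. Choose a uniform $t$-subset $\mathcal T$ of $\mathcal T'\setminus\mathcal S$, so that $\mathcal F_j\supseteq\mathcal F_{\mathcal G,j,\mathcal T}$. Given $\mathcal T'\cap\mathcal S$ and $\mathcal J\cap\mathcal S$, the set $\mathcal T$ is a uniform $t$-subset of $(\mathcal G\cup\mathcal S)^{\mathsf c}$. Moreover, all nodes of $\mathcal S$ are equally likely to lie in $\mathcal J$.

The expected contribution of $\mathcal S$ is therefore at most $(\delta-1)\pi_t$ times the average of $\varphi_j(\mathcal B_{\mathcal G,\mathcal S}\mid\mathcal F_{\mathcal G,j,\mathcal T})$ over $j$ and $\mathcal T$. A given pair $(\mathcal G,\mathcal S)$ occurs in $\theta$ with probability at most $\kappa L$ divided by the number of pairs. Hence the second term averages to at most $\kappa(\delta-1)L\pi_t\omega_t$.

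Finally, summing (4) over the at most $n^a$ global sets gives $\mathbb E\,\varepsilon_\theta\le n^{r+d-2}D/f$. Comparing the sum of the three bounds with (6) proves the lemma. ∎

**Lemma 3.** Let $\mathcal G$ be an $a$-set, and let $\mathcal S_1,\dots,\mathcal S_\nu\subseteq\mathcal G^{\mathsf c}$ be $n_{\mathsf c}$-sets with a common node $j$. Let $\mathcal T_i\subseteq(\mathcal G\cup\mathcal S_i)^{\mathsf c}$ satisfy $|\mathcal S_{i'}\cap\mathcal T_i|\ge\delta-1$ for all $i'<i$. Then $\sum_i\omega_{|\mathcal T_i|}\le\bar h$.

*Proof.* The set $\mathcal F_{\mathcal G,j,\mathcal T_i}$ contains $\mathcal B_{\mathcal G,\mathcal S_{i'}}$ for all $i'<i$. Thus
$$\sum_i\varphi_j\bigl(\mathcal B_{\mathcal G,\mathcal S_i}\mid\mathcal F_{\mathcal G,j,\mathcal T_i}\bigr)\le\sum_i\varphi_j\Bigl(\mathcal B_{\mathcal G,\mathcal S_i}\Bigm|\bigcup_{i'<i}\mathcal B_{\mathcal G,\mathcal S_{i'}}\Bigr)\le h_j .$$
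The same holds for the image of $(\mathcal G,j,(\mathcal S_i,\mathcal T_i)_i)$ under any permutation of the nodes. Averaging over all permutations gives the claim. ∎

To prove Theorem 2, put
$$y=\bigl((\delta-1)b^2L\bigr)^{1/(r+1)}\ge1,\qquad t=\lceil ry\rceil-r .$$
Then $0\le t\le ry$ and $(r+1)y=\gamma L^{1/(r+1)}$. If $t>N-n_{\mathsf c}$, then $ry>N-\delta+1$. This gives $d-2+(r+1)y>n$, and the claimed bound is trivial.

Otherwise, fix $\mathcal G$, a node $j\notin\mathcal G$, and a set $\mathcal K$ of $t+n_{\mathsf c}-1$ further nodes outside $\mathcal G$. Greedily choose a maximal family of $(n_{\mathsf c}-1)$-subsets $\mathcal K_1,\dots,\mathcal K_\nu$ of $\mathcal K$, any two of which share at most $r-1$ nodes. Each choice rules out at most $b\binom{|\mathcal K|-r}{\delta-2}$ subsets, itself included. Therefore
$$\nu\ge\frac{\binom{|\mathcal K|}{n_{\mathsf c}-1}}{b\binom{|\mathcal K|-r}{\delta-2}}=\frac1{b^2}\binom{|\mathcal K|}{r}\ge\frac1{b^2}\Bigl(\frac{t+r}{r}\Bigr)^r\ge\frac{y^r}{b^2}.$$
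The sets $\mathcal S_i=\mathcal K_i\cup j$ and $\mathcal T_i=\mathcal K\setminus\mathcal K_i$ satisfy the hypothesis of Lemma 3, so $\omega_t\le b^2\bar h/y^r$. Lemma 2 now gives $x\le t+y\le(r+1)y$, which proves Theorem 2.

To prove Theorem 3, let $\delta=2$ and $|\mathcal K|=r+1$, and let $\mathcal K_1,\dots,\mathcal K_{r+1}$ be all $r$-subsets of $\mathcal K$. Define $\mathcal S_i$ and $\mathcal T_i$ as before, except that $\mathcal T_1=\emptyset$. Lemma 3 gives $\omega_0+r\omega_1\le\bar h$. Since $\pi_0=1$ and $\pi_1=1-1/L$, Lemma 2 yields
$$\frac xL+\frac{r(x-1)}{L-1}\le1 .$$
Equivalently, $x\le1+(L-1)^2/(k+L-1)$, which proves Theorem 3.

### C. Proof of Theorem 4

Let $\delta=2$. We first find a small node set that decouples most files.

Suppose that, in each of $a$ distinct groups of file $m$, a set $\mathcal P_1$ contains both the first systematic node and the local parity node. For each such group, take the codeword whose only nonzero systematic symbol is a one at that systematic node. These $a$ codewords are supported on $\mathcal P_1\cup\mathcal G_m$. Their restrictions to $\mathcal G_m$ are linearly independent by the condition on (1). Hence $\mathcal C_m|_{\mathcal P_1^{\mathsf c}}$ contains every vector supported on $\mathcal G_m\setminus\mathcal P_1$. Since the local groups form a direct sum, $\mathcal P_1$ decouples file $m$.

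If $a=0$, take $\mathcal P_1=\emptyset$. Otherwise, include each node in $\mathcal P_1$ independently with probability $p_1=\sqrt{(2a+4\ln L)/L}$. We may assume $p_1\le1$, since otherwise $\eta>1$. For each file, the number of groups of the above kind is binomial with mean $\mu=2a+4\ln L$. By the Chernoff bound, it is less than $a$ with probability at most $e^{-\mu/8}\le L^{-1/2}$. If $\mathcal D$ denotes the set of files decoupled by $\mathcal P_1$, then in both cases
$$\mathbb E\bigl[h(\mathcal P_1)+(1-|\mathcal D|/f)D\bigr]\le\eta D.\tag{7}$$

Now fix $\mathcal P_1$. Form $\mathcal P_2$ by including each node independently with probability $p$, and put $\mathcal P=\mathcal P_1\cup\mathcal P_2$. For $\theta\in\mathcal D$, apply Lemma 1 with $\mathcal J$ consisting of one uniformly chosen node from each group of $\theta$ disjoint from $\mathcal P$. For $\theta\notin\mathcal D$, use $\beta k\le D$. Averaging over $\theta$, $\mathcal J$, and $\mathcal P_2$, and using (4), we obtain
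$$\beta k\le h(\mathcal P_1)+\Bigl(1-\frac{|\mathcal D|}{f}+p+\frac{n^r}{f}\Bigr)D+\frac1{r+1}\sum_{j=1}^nW_j,\tag{8}$$
where
$$W_j=\mathbb E\sum_{\mathcal S}\frac{|\mathcal B_{\mathcal S}|}{f}\,\varphi_j(\mathcal B_{\mathcal S}\mid\mathcal F_j)$$
and $\mathcal S$ runs over the $(r+1)$-sets that contain $j$ and are disjoint from $\mathcal P$.

To bound $W_j$, define a function on subsets $\mathcal T$ of $\mathbb N_n\setminus j$ by
$$\Phi(\mathcal T)=\varphi_j\bigl(\{m\in\mathcal D:\text{some local group of $m$ contains $j$ and meets }\mathcal T\}\bigr).$$
The argument of $\varphi_j$ is a union of fixed sets indexed by $\mathcal T$. So $\Phi$ is monotone and submodular, with $\Phi(\emptyset)=0$ and $\Phi\le h_j$.

Take $\mathcal T=\mathcal P_2\setminus j$. For every $\mathcal S$ in the sum and each of the $r$ nodes $i\in\mathcal S\setminus j$,
$$\varphi_j(\mathcal B_{\mathcal S}\mid\mathcal F_j)\le\Phi(i\mid\mathcal T\setminus i).$$
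Average over these $r$ nodes and use $\sum_{\mathcal S\ni i,j}|\mathcal B_{\mathcal S}|\le\lambda f$. This gives
$$W_j\le\frac\lambda r\sum_{i\ne j}\mathbb E\,\Phi(i\mid\mathcal T\setminus i)=\frac{\lambda}{rp}\,\mathbb E\sum_{i\in\mathcal T}\Phi(i\mid\mathcal T\setminus i)\le\frac{\lambda h_j}{rp}.$$
The equality holds because the event $i\in\mathcal T$ is independent of $\mathcal T\setminus i$. The last step is (3).

Substituting into (8) and averaging over $\mathcal P_1$ with (7) yields
$$\frac{\beta k}{D}\le p+\frac{\lambda}{r(r+1)p}+\eta+\frac{n^r}{f}.$$
The choice $p=\sqrt{\lambda/(r(r+1))}$ completes the proof.

## V. Conclusion

The result of [8] depends on all files sharing their local groups. For fixed $r$ and $\delta$, evenly spread layouts, and enough files, the local parities of $L$ groups are worth only on the order of $L^{1/(r+1)}$ parities for private retrieval. The constants in Theorem 2 and an analogue of Theorem 4 for $\delta>2$ remain open.

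The loss is caused by layouts that differ between files. If every file is cut into segments and the $i$-th segments of all files use the same code, then Theorem 1 applies to each segment separately. A system with large files can thus spread its rebuild load and keep the MDS-PIR capacity by declustering within files.
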